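# Consistency of Spike-and-Slab Dirichlet Mixtures for the Null Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Species sampling priors with a spike-and-slab base measure are used to decide which of many effects are exactly zero. We consider the Dirichlet process with such a base measure and Gaussian observations. We prove that the posterior of the mass at zero is consistent at every mixing distribution supported in the interior of the compact support of the slab. No sparsity, separation or smoothness is assumed. As a consequence, the Bayesian multiple testing rule asymptotically attains the nominal frequentist false discovery rate and the power of the oracle rule. We also give a contraction rate. Since the mass at zero is a discontinuous functional, the usual testing arguments do not apply. Instead, we show that the marginal likelihood of the spike obeys an inverse square law.

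**Keywords:** species sampling models; spike-and-slab base measure; posterior consistency; false discovery rate; orthogonal polynomials

## 1. Introduction

Species sampling priors whose base measure has an atom are a common tool for selecting and clustering effects at the same time. The base measure has the spike-and-slab form

$$H=a\delta_0+(1-a)H^c,\qquad 0<a<1, \tag{1}$$

with $H^c$ diffuse; see [1–3] for the Dirichlet process and [4] for the Pitman–Yor process. Bassetti and Ladelli [5] obtained the partition structure and the predictive distributions of general species sampling sequences with such base measures. These results describe the prior. They leave open whether the posterior learns how many effects are zero.

The basic model for this question is

$$P\sim\mathcal{D}ir(\theta H),\qquad \xi_i\mid P\overset{i.i.d.}{\sim}P,\qquad Y_i\mid\xi_i\overset{ind.}{\sim}\mathcal N(\xi_i,1). \tag{2}$$

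Suppose that the true effects have law $G_0$, and set $w_0=G_0(\{0\})$. The slab part of $P$ is itself discrete, and one of its atoms, placed near the origin, imitates the spike arbitrarily well. Hence no test separates $G_0$ uniformly from $\{P:P(\{0\})\le w_0-\epsilon\}$. If the posterior chose the imitation, it would declare the null effects to be discoveries while estimating the density of the data correctly.

We show that this does not happen. The results of Section 5 can be summarized as follows.

*Let $H^c$ have a positive Lipschitz density on $[-M,M]$, and let $G_0$ be any probability measure with compact support in $(-M,M)$. Then:*

1. *the posterior of $P(\{0\})$ concentrates at $w_0$;*
2. *if the non-null effects have a bounded density, it does so at rate $\log\log n/\log n$;*
3. *the rule that controls the posterior expected proportion of false discoveries at a non-trivial level $\alpha$ has frequentist false discovery rate tending to $\alpha$, and it agrees with the oracle rule on all but $o(n)$ hypotheses.*

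Known asymptotic results for Dirichlet mixtures concern the density [6], the mixing measure in Wasserstein distance [7], finitely supported $G_0$ [8] and the estimation of the effects [9]. They hold with no spike at all, so they cannot give the first statement. The closest result we know is due to Ghosal, Roy and Tang [10], who treat beta mixtures for $p$-values under conditions that make the null proportion a continuous functional. Castillo and Roquain [11] control the false discovery rate for sparse vectors with a fixed heavy-tailed slab. Fourier estimators of $w_0$ are studied in [12,13].

Our proof shows that the marginal likelihood of a spike of weight $w<w_0$ is proportional to $(w_0-w)^{-2}$, up to bounded factors and until $w$ is close to $w_0$. This is a volume effect, of the kind found by Rousseau and Mengersen [14] in overfitted finite mixtures. Here the effective dimension diverges, while the advantage of the spike may grow arbitrarily slowly, so no constant may depend on the dimension. We describe the prior through Jacobi matrices. The link between Dirichlet processes and the matrix models of [15] at high temperature appears in [16] for the classical ensembles; for general potentials in this regime, see [17].

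Section 2 fixes the notation. Section 3 estimates the prior in coordinates adapted to the likelihood. The inverse square law is proven in Section 4 and applied in Section 5. Two auxiliary lemmas are in Appendix A.

## 2. Background Materials

### 2.1. The Model and Its Unnormalized Form

Throughout, $I=[-M,M]$, $H^c$ has a positive Lipschitz density $h$ on $I$, and $b=\theta(1-a)$. The measure $G_0$ is supported in $[-M_0,M_0]$ with $0<M_0<M$, and $\nu_0=G_0-w_0\delta_0$. We write $\mu(\psi)=\int\psi\,d\mu$ and $f_\mu=\varphi*\mu$, where $\varphi$ is the standard normal density. Under $\mathbb P_0$, the effects are i.i.d. from $G_0$, so that the $Y_i$ have density $f_0=f_{G_0}$.

Constants $c,C$, including those implied by $\asymp$ and $O(\cdot)$, depend only on the prior and on $G_0$. They may change from line to line.

Multiplying $P$ by an independent $\mathrm{Gamma}(\theta,1)$ variable gives $\bar P=w\delta_0+\nu$. Here $w\sim\mathrm{Gamma}(\theta a,1)$, and $\nu$ is an independent gamma process with parameter $bH^c$, whose law we denote by $\Gamma$. Let $\mathbb P_n$ be the law of $\bar P$ reweighted by

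$$L_n=e^{-n(\bar P(I)-1)}\prod_{i\le n}\frac{f_{\bar P}(Y_i)}{f_0(Y_i)}.$$

Under $\mathbb P_n$, the measure $\bar P/\bar P(I)$ has the posterior law of $P$, and $\bar P(I)\sim\mathrm{Gamma}(n+\theta,n+1)$ is independent of it. With $\|\cdot\|$ the norm of $L^2(f_0)$, set

$$u=\sqrt n\,(f_{\bar P}/f_0-1),\qquad \mathcal B_n=\{\|u\|\le n^{1/20}\}. \tag{3}$$

Let $\mathbb G_n(e)=n^{-1/2}\sum_i(e(Y_i)-\int ef_0)$, so that $\mathbb E_0\mathbb G_n(e)^2\le\|e\|^2$. By Lemma A1, in $\mathbb P_0$-probability,

$$\mathbb P_n(\mathcal B_n)\to1,\qquad \sup_{\mathcal B_n}\big|\log L_n-\mathbb G_n(u)+\tfrac12\|u\|^2\big|\to0. \tag{4}$$

Our object of study is therefore

$$\mathcal L(w)=\int \mathbf 1_{\mathcal B_n}\exp\{\mathbb G_n(u)-\tfrac12\|u\|^2\}\,\Gamma(d\nu). \tag{5}$$

### 2.2. Orthogonal Polynomials and Jacobi Matrices

For the basic facts, see [18]. Let $\mu$ be a finite measure on $I$ with infinite support, and let $\pi_i^\mu$ be its monic orthogonal polynomials. Set $\kappa_i(\mu)=\mu((\pi_i^\mu)^2)$, which is the minimum of $\mu(p^2)$ over monic $p$ of degree $i$. The Hankel determinant of order $j$ is $D_j(\mu)=\prod_{i<j}\kappa_i(\mu)$. The Jacobi matrix of $\mu$ has diagonal entries $\beta_i$ and off-diagonal entries $\alpha_i$, and

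$$\alpha_i^2=\frac{\kappa_i(\mu)}{\kappa_{i-1}(\mu)}\le M^2,\qquad \Big|\frac{\pi^\mu_{i-1}(z)}{\pi^\mu_i(z)}\Big|\le\frac1{|z|-M}\quad(|z|>M). \tag{6}$$

Fix $j$. The measure $\mu$ is determined by the triple $(\mathbf c,\kappa,Q)$. Here $\mathbf c=(c_0,\dots,c_{2j-1})$ are its first moments, $\kappa=\kappa_j(\mu)$, and $Q$ is the probability measure on $I$ whose Jacobi matrix is obtained by deleting the first $j$ rows and columns.

Let $S_Q(z)=\int(z-x)^{-1}Q(dx)$. Given polynomials $p_i$ of degree $i$, $0\le i<j$, let $\ell$ be the leading coefficient of $p_{j-1}$. Define a symmetric matrix $B(z)$, indexed by $0,\dots,j$, by

$$B_{il}=\mu((z-x)p_ip_l)\ \ (i,l<j),\qquad B_{j-1,j}=-\ell\sqrt\kappa,\qquad B_{jj}=1/S_Q(z),$$

the other entries being zero. Write the form $\mu((z-x)p^2)$ in the basis made of the $p_i$ and of the orthonormal polynomials of $\mu$ of degree at least $j$. Eliminating the indices larger than $j$ gives $B(z)$ as a Schur complement. Hence, for monic $q$ of degree $j$ and $|z|>M$,

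$$\int\frac{q(x)^2}{z-x}\,\mu(dx)=v^\top B(z)^{-1}v,\qquad v=\big(\mu(qp_0),\dots,\mu(qp_{j-1}),\sqrt\kappa\big)^\top. \tag{7}$$

Conversely, take any triple with positive definite Hankel matrix, $\kappa>0$ and $Q$ on $I$. We call it *admissible* if $S_Q(\pm M)$ are finite and $B(M)$ and $-B(-M)$ are positive definite. By the same Schur complement, an admissible triple comes from a measure on $I$.

Finally, let $\lambda_j=\inf\{\nu_0(p^2):\deg p<j,\ p(0)=1\}$. If $\nu_0$ has infinite support, the formula for a rank-one update gives

$$D_j(\nu_0+y\delta_0)=D_j(\nu_0)(1+y/\lambda_j),\qquad y\ge0. \tag{8}$$

### 2.3. Gaussian Mixtures and Entire Functions

Apply the Bargmann isometry [19] around each point $x$ and integrate with respect to $G_0$. This shows that $e\mapsto e*\varphi$ identifies $L^2(f_0)$ with the space $\mathcal H$ of entire functions, real on $\mathbb R$, such that

$$\|\psi\|^2=\int_{\mathbb C}|\psi|^2\,\Omega<\infty,\qquad \Omega(z)=\frac1\pi\int e^{-|z-x|^2}G_0(dx). \tag{9}$$

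Polynomials are dense, since $f_0$ has Gaussian tails. Evaluation at $x$ is represented by $k_x=\varphi(\cdot-x)/f_0$, so

$$\langle u,\psi\rangle=\sqrt n\,(\bar P-G_0)(\psi). \tag{10}$$

For a polynomial $\omega$, let $\mathcal H_\omega$ be the closed subspace of functions divisible by $\omega$.

## 3. The Prior in Coordinates Adapted to the Likelihood

### 3.1. Moments of the Gamma Process

Set $\Phi(x)=2b\int\log|x-y|\,h(y)\,dy-\log h(x)$. Its derivative is $O(1+|\log(M-|x|)|)$. Thus $\Phi$ has bounded variation on $I$, and $|\Phi(x)-\Phi(y)|\le C|x-y|$ for $|x|\le M_0$ and $y\in I$. Define

$$X_j(\mu)=D_j(\mu)^{-2}\exp\Big\{-\sum_{x:\,\pi_j^\mu(x)=0}\Phi(x)\Big\}.$$

This is a function of $\mathbf c$ only. We set it equal to zero if a root lies outside $I$.

**Proposition 1.** *There are numbers $Z_j>0$ and a constant $C$, independent of $j$, with the following property. Under $\Gamma$, the law of $(\mathbf c,\kappa,Q)$ is at most $C$ times*

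$$Z_j\,e^{-c_0}X_j(\mathbf c)\,\kappa^{b-1}\,d\mathbf c\,d\kappa\;\mathcal{D}ir(bH^c)(dQ), \tag{11}$$

*and on the admissible triples it is at least $C^{-1}$ times this measure.*

**Proof.** Fix $j$, let $N>j$ and set $\varsigma=b/N$. For $N'\in\{N,N-j\}$, let $\Lambda_{N'}$ be the law of $\sum_{i\le N'}y_i\delta_{x_i}$. Here $y$ is symmetric Dirichlet with parameter $\varsigma$, and $x\in I^{N'}$ is independent of $y$, with density proportional to $\prod_{i\ne l}|x_i-x_l|^{\varsigma}\prod_ie^{-\Phi(x_i)}$.

We first let $N\to\infty$. Let $K_\epsilon$ be the kernel $\frac12\log((x-x')^2+\epsilon^2)$, centered in both variables with respect to $H^c$. Relative to i.i.d. sampling from $H^c$, the density of $x$ is proportional to

$$\exp\Big\{\varsigma\sum_{i\neq l}K_0(x_i,x_l)+O(j)\Big\}.$$

For $\epsilon>0$, conditional negative definiteness gives $\sum_{i,l}K_\epsilon(x_i,x_l)\le0$. Moreover, $K_0\le K_\epsilon+o(1)$ uniformly as $\epsilon\to0$. So the exponent is at most $o(N)$. By Jensen's inequality, the normalized density is at most $e^{o(N)}$.

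By Cramér's bound, the law of large numbers therefore holds for $\log(1+f(x_i))$ whenever $0\le f\le C/(M^2-x^2)$. With independent $\mathrm{Gamma}(\varsigma,1)$ variables $\gamma_i$, this gives

$$\mathbb E\,e^{-\sum\gamma_if(x_i)}=\mathbb E\,e^{-\varsigma\sum\log(1+f(x_i))}\to e^{-bH^c(\log(1+f))}.$$

Hence $\Lambda_{N'}\to\mathcal{D}ir(bH^c)$ weakly, jointly with the variables $S_Q(\pm M)$.

By the change of variables in [15], under $\Lambda_{N'}$ the entries $(\beta_i,\alpha_i^2)$ of the Jacobi matrix $J$ have density proportional to

$$\prod_{i<N'}(\alpha_i^2)^{\varsigma(N'-i)-1}\,e^{-\operatorname{tr}\Phi(J)}\,\mathbf 1\{\operatorname{spec}J\subset I\}. \tag{12}$$

Take $N'=N$. Setting $\alpha_j=0$ splits $J$ into blocks $J'$ and $J''$, and changes the eigenvalue counting function by at most one. So $\operatorname{tr}\Phi(J)$ changes by at most the total variation of $\Phi$. Up to this bounded factor and a normalizing constant, $\Lambda_N$ is thus the restriction to $\{\operatorname{spec}J\subset I\}$ of the product of $\Lambda_{N-j}$ and the finite measure

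$$e^{-\operatorname{tr}\Phi(J')}\,\mathbf 1\{\operatorname{spec}J'\subset I,\ \alpha_j\le M\}\prod_{i\le j}(\alpha_i^2)^{\varsigma(N-i)-1}\,d\alpha_i^2\,d\beta_i .$$

Admissibility implies $\operatorname{spec}J\subset I$. It is an open condition on these entries and $S_Q(\pm M)$, and it has positive limiting measure. The normalizing constants therefore have a positive finite subsequential limit. Both bounds pass to the limit, with exponents $b-1$.

It remains to include the total mass $c_0=\kappa_0\sim\mathrm{Gamma}(b,1)$. One has $c_0\prod_{i\le j}\alpha_i^2=\kappa$. The change to moments is triangular, with $\partial\log\kappa_i/\partial c_{2i}=\partial\beta_{i+1}/\partial c_{2i+1}=1/\kappa_i$. This gives the factor $D_j^{-2}\kappa^{b-1}$. $\square$

### 3.2. An Extremal Function

The likelihood does not separate low moments from high ones. The next result provides a weight that nearly achieves this separation. For a polynomial $\omega$, let $T(\omega)$ be the minimum of $\|\omega F\|$ over $\omega F\in\mathcal H_\omega$ with $F(0)=1$.

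**Proposition 2.** *Let $\omega$ be monic, of sufficiently large degree $m$, with all its roots in $I$. Let $E$ be the minimizer and $T=T(\omega)$.*

*(i) $E$ has no zeros in $|z|\le c\sqrt m$. If $\omega F\in\mathcal H_\omega$, then in this disc $F/E=\sum_lf_lz^l$, with $|f_l|\le(C/\sqrt m)^l\|\omega F\|/T$.*

*(ii) $E\asymp1$ on $I$, and $T\le(Cm)^{m/2}$.*

*(iii) $T(z\omega)\le C\sqrt m\,T(\omega)$.*

**Proof.** (i) Write $F=F(0)E+zF_1$. By minimality, $\omega E\perp\omega zF_1$. Hence $|F(0)|\le\|\omega F\|/T$ and, by Lemma A2, $\|\omega F_1\|\le(C/\sqrt m)\|\omega F\|$. Iterating gives $F=E\sum_lf_lz^l$ in the disc. The choice $F=1$ shows that $E$ has no zeros there.

(ii) Integrating over $\sqrt m+M\le|z|\le\sqrt m+M+1$ and using subharmonicity of $|E|^2$, we get $T^2\ge(m/e)^me^{-C\sqrt m}$. If $Z$ is a standard complex Gaussian variable, splitting at $|Z|=\sqrt m/2$ gives

$$T^2\le\|\omega\|^2\le\mathbb E(|Z|+2M)^{2m}\le(m/e)^me^{C\sqrt m}.$$

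By (i) with $F=1$, the harmonic function $\log|E|+C\sqrt m$ is positive on $|z|\le c\sqrt m$. It equals $C\sqrt m$ at $0$. Harnack's inequality gives $\log|E|=O(1)$ on $I$, and $E$ is positive there because $E(0)=1$.

(iii) Let $\psi=\omega F$, where $F$ is the minimizer among polynomials of degree at most $N$. By density, $\|\psi\|\to T$ as $N\to\infty$. If $z_i$ are the roots of $\omega$, then

$$z\psi'=m\psi+\omega zF'+\sum_i\frac{z_i\psi}{z-z_i}.$$

The middle term is orthogonal to $\psi$, so Lemma A2 gives $\langle\psi,z\psi'\rangle\le Cm\|\psi\|^2$. For the weight $e^{-|z-x|^2}$, multiplication by $z-x$ is the adjoint of differentiation. Integrating in $x$ yields

$$\|\psi'\|^2\le\langle\psi,z\psi'\rangle+M\|\psi\|\|\psi'\|,\qquad\|z\psi\|\le\|\psi'\|+(M+1)\|\psi\|.$$

Thus $T(z\omega)\le\|z\psi\|\le C\sqrt m\|\psi\|$. $\square$

### 3.3. The Prior Density of the Adapted Coordinates

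Until the end of Section 4.1, $G_0$ has infinite support and $w_0>0$. Fix a level $j$ larger than a suitable constant, and put

$$m=2j,\quad q=\pi_j^{G_0},\quad\omega=q^2,\quad T_j=T(\omega),\quad\tau=T_j/\sqrt n,\quad\bar\kappa=\kappa_{j-1}(G_0).$$

With $E$ as in Proposition 2, and for $0\le w\le w_0-\lambda_{j-1}$, define

$$G=E\cdot(G_0-w\delta_0),\qquad\mu=E\cdot\nu,\qquad\kappa=\kappa_j(\mu). \tag{13}$$

Let $\mathcal V=\mathcal H_\omega^\perp$. It is spanned by $k_x$ and $\partial_xk_x$ at the roots of $q$. Write $u=u_{\mathcal V}+u_\perp$ for the corresponding decomposition.

Let $z_1,\dots,z_m$ be the roots of $\omega$, and $\omega_l=\omega/\prod_{i\le l}(x-z_i)$. For $1\le l\le m$, set

$$t_l=\frac{\langle u,E\omega_l\rangle}{\sqrt n}=(\mu-G)(\omega_l),\qquad s_l=\frac{\langle u_{\mathcal V},E\omega_l\rangle}{\sqrt n}. \tag{14}$$

The vector $t$ is an affine function of the first $m$ moments of $\mu$, with unit Jacobian. The map $u_{\mathcal V}\mapsto s$ is a linear bijection that does not depend on $w$. We use the norm $|t|=\sum_l(5M)^l|t_l|$, and write $|t|'$ for the same sum over $l\ge2$. By Lemma A2,

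$$\|E\omega_l\|\le(C/\sqrt m)^l\,T_j. \tag{15}$$

Write the projection of $E\omega_l$ on $\mathcal H_\omega$ as $E\omega g_l$. Proposition 2(i) gives

$$s_l=t_l-(\mu-G)(\omega g_l),\qquad|g_l|\le(C/\sqrt m)^l\ \text{ on }|z|\le c\sqrt m. \tag{16}$$

Next, project $k_x$ on $\mathcal H_\omega$, divide by $E(x)\omega(x)$ and expand in powers of $x$. Again by Proposition 2(i), we obtain, both pointwise and in $L^2(f_0)$,

$$u_\perp=\frac1\tau\sum_{l\ge0}(\mu-G)(x^l\omega)\,e_l,\qquad\|e_l\|\le(C/\sqrt m)^l, \tag{17}$$

where the $e_l$ depend only on $j$ and $G_0$. Testing $u$ against $\omega E$ and using (17), we get

$$\kappa\le\mu(\omega)\le G(\omega)+\tau\|u_\perp\|,\qquad|\mathbb G_n(u_\perp)|\le\frac{(\mu+G)(\omega)}\tau\sum_lM^l|\mathbb G_n(e_l)|. \tag{18}$$

**Proposition 3.** *There are constants $\epsilon_*,\delta_*>0$, and numbers $A_j$ not depending on $w$, such that the following holds for all large $j$. Let $\mathcal G_j=\{|t|'\le\epsilon_*\bar\kappa\}$. Under $\Gamma$ restricted to $\mathcal G_j$, the pair $(s,\kappa)$ has a density $p$, and*

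$$p(s,\kappa)\le\frac{CA_j\,\kappa^{b-1}}{(w_0-w)^2}\,\mathbf 1\{|s|\le C\bar\kappa,\ \kappa\le C\bar\kappa\}, \tag{19}$$

$$p(s,\kappa)\ge\frac{cA_j\,\kappa^{b-1}}{(w_0-w)^2}\quad\text{if }|s|\le\delta_*\bar\kappa\text{ and }0\le\kappa-\kappa_j(G)\le\delta_*\bar\kappa. \tag{20}$$

*Moreover, on $\mathcal G_j$,*

$$\tau\|u_\perp\|\le|\kappa-\kappa_j(G)|+C|s|+C(\kappa+\kappa_j(G_0))/\sqrt m. \tag{21}$$

**Proof.** *Step 1: Gram matrices.* By (8), $w_0-w\ge\lambda_{j-1}$ and $E\asymp1$, one has $\kappa_i(G)\asymp\kappa_i(G_0)$ for $i=j-1,j$. In particular, $G(q^2)\le C\kappa_j(G)$.

Let $p_i$ be the orthonormal polynomials of $G$, and let $\pi=\pi_j^G$. For $|z|\ge3M$, (6) gives $|p_i|\le|p_{i+1}|/2$. Therefore

$$|q|^2\le G(q^2)\sum_{i\le j}|p_i|^2\le C|\pi|^2 .$$

Harnack's inequality for $\log(C|\pi/q|^2)$, centered at infinity, gives $|\pi|\le C|q|$ on $|z|=4M$. Hence

$$|p_i(z)|^2\le C\,4^{i-j}\,|\omega(z)|/\bar\kappa,\qquad|z|=4M,\ i<j. \tag{22}$$

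If $\deg p<m$, the coefficient of $\omega_l$ in the Newton expansion of $p$ is $(2\pi \mathrm i)^{-1}\oint p/\omega_{l-1}$. Thus

$$|(\mu-G)(p)|\le|t|\max_{|z|=4M}|p/\omega|, \tag{23}$$

with $|t|'$ in place of $|t|$ when $\deg p\le m-2$. For $i,l<j$, put $\Delta_{il}=(\mu-G)(p_ip_l)$ and $\Delta'_{il}=(\mu-G)(xp_ip_l)$. Then

$$\sum_{i,l}|\Delta_{il}|\le\frac{C|t|'}{\bar\kappa},\qquad\sum_{i,l}|\Delta'_{il}|\le\frac{C|t|}{\bar\kappa},\qquad\sum_{i<j}|(\mu-G)(qp_i)|\le\frac{C|t|}{\sqrt{\bar\kappa}}. \tag{24}$$

The last bound also holds with $\pi$ in place of $q$. All these quantities are linear in $t$, and the bounds hold for complex $t$. Choose $\epsilon_*$ so that the first sum is at most $1/2$ when $|t|'\le2\epsilon_*\bar\kappa$.

*Step 2: Consequences on $\mathcal G_j$.* Here $\mu(I)\le C$ and $\mu(p_{j-1}^2)\le2$, so $\kappa\le C_1\bar\kappa$ by (6). Also $|\Delta'_{j-1,j-1}|\le3M$, and by (23) this entry equals $t_1/\kappa_{j-1}(G)+O(|t|'/\bar\kappa)$. Hence, for a large constant $C_1$, the vector $t$ lies in the convex set

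$$\mathcal T=\{|t|'\le\epsilon_*\bar\kappa,\ |t|\le C_1\bar\kappa\}.$$

Let $J$ be the $j\times j$ Jacobi matrix of $G$. Its eigenvalues lie in $[-M_0,M_0]$. The roots of $\pi_j^\mu$ are the eigenvalues of $(1+\Delta)^{-1/2}(J+\Delta')(1+\Delta)^{-1/2}$, which differs from $J$ by $O(1)$ in trace norm. By Lidskii's inequality, the eigenvalues move by $O(1)$ in total. Since also $D_j(\mu)/D_j(G)=\det(1+\Delta)\asymp1$, we get $X_j(\mu)\asymp X_j(G)$.

The number of roots of $\pi$ below $y$ is the negative index of the form $G((x-y)p^2)$ on polynomials of degree less than $j$. Changing $w$ is a rank-one perturbation, so it changes this number by at most one. The sum of $\Phi$ over the roots thus varies by $O(1)$ with $w$. By (8) applied to $E\nu_0$, the quantity $X_j(G)(w_0-w)^2$ is constant in $w$ up to bounded factors.

To prove (21), project $\pi$ in $L^2(\mu)$ on the polynomials of lower degree. By (24), $\mu(\pi^2)=\kappa+O(|t|^2/\bar\kappa)$. Applying (23) to $\omega-\pi^2$ gives

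$$(\mu-G)(\omega)=\kappa-\kappa_j(G)+O(|t|).$$

By (16), $|t|\le|s|+C(\mu+G)(\omega)/\sqrt m$. For large $m$, these two relations give $(\mu+G)(\omega)\le C(\kappa+\kappa_j(G_0)+|s|)$. Now (21) follows from (17).

*Step 3: From $t$ to $s$.* Fix $\kappa\le C_1\bar\kappa$ and the tail $Q$ of $\mu$. By (7) and (16), $s=t-\chi(t)$, where

$$\chi_l(t)=\frac1{2\pi\mathrm i}\oint_{|z|=r_0}g_l(z)\,v^\top B(z)^{-1}v\,dz-G(\omega g_l).$$

Here $v$ and $B(z)$ are affine in $t$. Let $t$ be complex, within distance $\epsilon_*\bar\kappa$ of $\mathcal T$. By (24) and Bessel's inequality, $\sum_i|v_i|^2\le C\bar\kappa$. Also $B(z)=z\operatorname{diag}(1+\Delta,1)+O(1)$ in operator norm. For a large constant $r_0$, therefore, $\chi_l$ is holomorphic and $|\chi_l|\le\bar\kappa\,(C/\sqrt m)^l$.

Use the coordinates $(5M)^lt_l$. By Cauchy's estimate, on $\mathcal T$ all entries in row $l$ of the derivative $\chi'$ are at most $(C/\sqrt m)^l$. It follows that the $\ell^1$ operator norm of $\chi'$ is at most $C/\sqrt m$, and that $|\operatorname{tr}(\chi')^i|\le(C/\sqrt m)^i$ for $i\ge1$.

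So, for large $m$, the map $t\mapsto s$ is injective on $\mathcal T$ and has Jacobian in $[1/2,2]$. By the contraction principle, for fixed small $\delta_*$ and large $m$, the image of $\{|t|\le2\delta_*\bar\kappa\}$ contains $\{|s|\le\delta_*\bar\kappa\}$.

*Step 4: The density bounds.* By [20], the law of $\mu=E\nu$ has density $\exp\{-bH^c(\log E)-\mu(1/E-1)\}$ with respect to $\Gamma$. This is $\asymp1$ on $\mathcal G_j$. Proposition 1 and Steps 2 and 3 give (19).

For (20) we need admissibility. For $G$ itself, with tail $Q_G$, one has $\pm B(\pm M)\ge M-M_0$. By (24), for small $\delta_*$, definiteness persists when

$$|t|\le2\delta_*\bar\kappa,\qquad0\le\kappa-\kappa_j(G)\le\delta_*\bar\kappa,\qquad|S_Q(\pm M)-S_{Q_G}(\pm M)|<\delta_*.$$

The last condition has $\mathcal{D}ir(bH^c)$-probability at least $c$. Indeed, $Q=(1-y)Q_1+yQ_2$, where $y$ is a beta variable, $Q_1$ and $Q_2$ are Dirichlet processes on $[-M_0,M_0]$ and on its complement, and the three are independent. The law of $Q_1$ has full weak support, and $S_{Q_2}(\pm M)$ are finite almost surely. So the probability is positive for every target supported in $[-M_0,M_0]$, and it is bounded below by compactness. Integrating over these $Q$ gives (20). $\square$

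## 4. The Marginal Likelihood of the Spike

### 4.1. Mixing Distributions with Infinite Support

Define $R_j=m\bar\kappa/\tau$, the size of $\mathcal G_j$ in units of sampling error. Lemma A2, (6) and the three-term recurrence give $T_j\le CT_{j+1}/j$ and $T_{j+1}\le CT(z^2\omega)$. By Proposition 2(iii), $T_{j+1}\asymp jT_j$. Hence

$$R_{j+1}\le CR_j/j,\qquad\kappa_j(G_0)/\tau\le CR_{j+1}. \tag{25}$$

For $e\in\mathcal H$, define the seminorm

$$N_j(e)=\sum_{l=2}^m2^{-l}\,\frac{|\langle e,E\omega_l\rangle|}{\|E\omega_l\|}\le\|e\|.$$

By (15), for a constant $c_1>0$,

$$|s|'\le\frac{C\tau}{m}N_j(u_{\mathcal V}),\qquad N_j(u)\ge c_1R_j\ \text{ outside }\mathcal G_j. \tag{26}$$

Let $j_n$ be the largest $j$ with $c_1R_j>n^{1/20}$. For fixed $j$, $R_j$ is a positive multiple of $\sqrt n$, so $j_n\to\infty$. By (26), $\mathcal B_n\subset\mathcal G_{j_n}$.

**Proposition 4** (Inverse square law). *For every $\epsilon>0$ there is $K$ such that, for large $n$ and with $\mathbb P_0$-probability at least $1-\epsilon$,*

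$$(w_0-w)^2\mathcal L(w)\le K\,(w_0-w')^2\mathcal L(w') \tag{27}$$

*for all $w,w'\in[0,w_0-\lambda_{j_n-1}]$.*

**Proof.** We shall choose $\delta$ small, then $L$ large, then $n$ large. Constants without the subscript $\delta$ depend on neither $\delta$ nor $L$.

*Step 1: Levels.* Let $k$ be the largest $j$ with $R_j\ge L$. For $j_n\le j\le k$, set $\rho=\rho_j=\max(R_{j+1},L)$. By (25),

$$k\le C\log n,\qquad L2^{k-j-1}\le\rho_j\le\min(R_j,\,n^{1/20}/c_1).$$

The set $\mathcal B_n$ is covered by $\mathcal G_k$ and the sets $\mathcal G_j\setminus\mathcal G_{j+1}$, $j_n\le j<k$. Let $\mathcal L_j(w)$ be the corresponding parts of (5), with $\mathcal L_k$ the part from $\mathcal G_k$.

*Step 2: The noise.* At level $j$, define $\zeta\in\mathcal V$ by $\langle\zeta,e\rangle=\mathbb G_n(e)$ for $e\in\mathcal V$. Write $s_1=\sigma\langle u_{\mathcal V},e_*\rangle$, where $e_*\in\mathcal V$ is a unit vector. By (15), $0<\sigma\le\tau$. Set

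$$\Xi_j=1+\sum_lM^l|\mathbb G_n(e_l)|+|\langle\zeta,e_*\rangle|+N_j(\zeta)+N_{j+1}(\zeta).$$

Then $\mathbb E_0\Xi_j\le C$ and $\mathbb E_0\|\zeta\|^2\le m$. By Markov's inequality, outside an event of probability at most $C/(\delta^2L)+o(1)$,

$$\Xi_j\le\delta^2\rho_j\quad\text{and}\quad\|\zeta\|\le\log^2n\qquad\text{at all levels }j_n\le j\le k.$$

These bounds do not involve $w$, and we assume them from now on.

The integrand of (5) factorizes over $u_{\mathcal V}$ and $u_\perp$. The measure $\exp\{\langle\zeta,u_{\mathcal V}\rangle-\|u_{\mathcal V}\|^2/2\}\,ds$ equals a number $\mathcal N_j$, independent of $w$, times the law under which $u_{\mathcal V}-\zeta$ is standard Gaussian in $\mathcal V$. Put

$$p_*=\min(1,\bar\kappa/\sigma),\qquad\tau_*=\min(\tau,\bar\kappa),\qquad W_j=A_j\,\mathcal N_j\,p_*\,\tau_*^b.$$

For $j<k$ one has $\bar\kappa/\tau=R_j/m\ge cL\ge1$, so $p_*=1$.

*Step 3: Upper bound.* Let $r=G(\omega)/\tau$, so that $r\le C\rho$ by (25). By (18),

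$$\mathbb G_n(u_\perp)-\tfrac12\|u_\perp\|^2\le C\delta^2\rho^2-\tfrac18\|u_\perp\|^2-\tfrac18(\kappa/\tau-r)_+^2 .$$

Moreover,

$$\int_0^{C\bar\kappa}\kappa^{b-1}e^{-(\kappa/\tau-r)_+^2/8}\,d\kappa\le C(\rho\tau_*)^b,$$

and the event $|s_1|\le C\bar\kappa$ has Gaussian probability at most $Cp_*$.

For $j<k$ we gain a further factor. Outside $\mathcal G_{j+1}$, (26) gives

$$c_1\rho\le N_{j+1}(u_{\mathcal V}-\zeta)+\delta^2\rho+\|u_\perp\|.$$

For small $\delta$, either $\|u_\perp\|\ge c_1\rho/3$ or $N_{j+1}(u_{\mathcal V}-\zeta)\ge c_1\rho/3$. In the first case we use the term $-\|u_\perp\|^2/8$. In the second, we use that $\exp\{N_{j+1}(u_{\mathcal V}-\zeta)^2/4\}$ has Gaussian mean at most $\sqrt2$, by Jensen's inequality. With (19), this gives, for a constant $c_2>0$,

$$(w_0-w)^2\mathcal L_j(w)\le CW_j\,\rho^b\exp\{C\delta^2\rho^2-c_2\rho^2\mathbf 1_{\{j<k\}}\}. \tag{28}$$

*Step 4: Lower bound.* We now work at $w'$ and at the same level $j$. Consider the conditions

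$$|\langle u_{\mathcal V},e_*\rangle|\le\delta p_*,\qquad N_j(u_{\mathcal V})\le4\Xi_j,\qquad\|u_{\mathcal V}-\zeta\|\le\Xi_j+2\sqrt m.$$

The first has Gaussian probability at least $c\delta p_*e^{-\Xi_j^2/2}$. Given the first, the other two hold with probability at least $1/2$, by Markov's inequality for the component orthogonal to $e_*$. By (26) and $\rho\le R_j$, the conditions imply

$$|s|\le C\delta\bar\kappa\le\delta_*\bar\kappa,\qquad|s|\le C\delta^2\rho\tau.$$

Restrict further to $\mathcal G_j$ and to $0\le\kappa-\kappa_j(G)\le\delta\tau_*$. Since $\kappa_j(G)\le C\rho\tau_*$, the integral of $\kappa^{b-1}$ over this range is at least $c_\delta\tau_*^b/\rho$.

Because $m\ge2j_n\to\infty$, (21) gives $\|u_\perp\|\le C\delta^2\rho$. Then (18) gives $|\mathbb G_n(u_\perp)|\le C\delta^2\rho^2$. Finally, $\|u\|\le C\log^2n+C\delta^2\rho\le n^{1/20}$ for small $\delta$, so this region lies in $\mathcal B_n$. By (20),

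$$(w_0-w')^2\mathcal L(w')\ge c_\delta W_j\,\rho^{-1}e^{-C\delta^2\rho^2}. \tag{29}$$

*Step 5: Conclusion.* The number $W_j$ cancels between (28) and (29). For small $\delta$, summing over $j$ gives (27) with

$$K=C_\delta\Big(L^{b+1}e^{C\delta^2L^2}+\sum_{i\ge0}\ \sup_{\rho\ge2^i}\rho^{b+1}e^{-c_2\rho^2/2}\Big)<\infty.$$

It remains to choose $L$ so large that the exceptional probability in Step 2 is less than $\epsilon$. $\square$

### 4.2. Mixing Distributions with Finite Support

**Proposition 5.** *Let $G_0$ have finite support and $w_0>0$. For every $\epsilon>0$ there is $K$ such that, for each fixed $\eta>0$ and all large $n$, (27) holds for all $w,w'\in[0,w_0-\eta]$ with probability at least $1-\epsilon$.*

**Proof.** Let $j$ be the number of atoms of $G_0$, and let $q$ be the monic polynomial with these roots. Use the notation of Section 3.3 with $E\equiv1$. Thus $\mu=\nu$, and $q$ vanishes on the support of $G$.

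On any fixed disc, $|F|\le C\|\omega F\|$. Expanding as in (17), and testing against $\omega$, we obtain

$$\|u_\perp\|\asymp\sqrt n\,\nu(\omega),\qquad|\mathbb G_n(u_\perp)|\le\Xi\sqrt n\,\nu(\omega),$$

where $\Xi$ does not depend on $(w,\nu)$ and $\mathbb E_0\Xi\le C$. In particular, for large $n$, $\mathcal B_n$ lies in the region $|t|\le n^{-1/3}$, $\kappa\le n^{-2/5}$.

Repeat Step 3 of Proposition 3 with complex $|t|\le2n^{-1/3}$. Since $G(qp_i)=0$, we now have $|\chi|\le C_\eta(|t|^2+\kappa)\le C_\eta n^{-2/5}$. Hence $t\mapsto s$ is injective on the region, its Jacobian tends to one, and its image covers $|s|\le n^{-1/3}/2$.

On the region, $\nu(\omega)=\kappa+O_\eta(|t|^2)=\kappa+o(n^{-1/2})$ and $D_j(\nu)/D_j(G)\to1$. Moreover, $D_j(G)$ is a constant multiple of $w_0-w$. For large $n$, the triple is admissible whenever $|S_Q(\pm M)|\le C$, an event of probability at least $1/2$. By Proposition 1, the density of $(s,\kappa)$ is thus of order $(w_0-w)^{-2}\kappa^{b-1}$, with constants independent of $\eta$.

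Integrating, and restricting to $\|u_{\mathcal V}\|\le1$ and $\kappa\le n^{-1/2}$ for the lower bound, we obtain

$$c\,e^{-C\Xi-\|\zeta\|}\le n^{j+b/2}(w_0-w)^2\mathcal L(w)\le C\,e^{C\Xi^2+\|\zeta\|^2/2}.$$

Since $\Xi$ and $\|\zeta\|$ are bounded in probability, the claim follows. $\square$

## 5. Posterior Consistency and Multiple Testing

### 5.1. The Null Proportion

**Theorem 1.** *In model (1)–(2), let $\theta>0$ and let $H^c$ have a positive Lipschitz density on $[-M,M]$. For every probability measure $G_0$ with compact support in $(-M,M)$ and every $\epsilon>0$,*

$$\mathbb P\big\{|P(\{0\})-w_0|>\epsilon\ \big|\ Y_1,\dots,Y_n\big\}\to0\quad\text{in }\mathbb P_0\text{-probability}.$$

*Suppose in addition that $G_0$ has a non-zero absolutely continuous part, and that $\nu_0([-x,x])\le Cx^\gamma$ for some $\gamma>0$ and all $x>0$. Then $\epsilon$ can be replaced by $K_n(\log\log n/\log n)^\gamma$, for any $K_n\to\infty$.*

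**Proof.** By (4), we may work on $\mathcal B_n$. There $|\bar P(I)-1|\le n^{-9/20}$, so it suffices to consider $w$.

For odd $N$ and a positive integer $d$, let

$$\psi_N(x)=\Big(\frac{\sin(N\arcsin(x/M))}{Nx/M}\Big)^d .$$

This is a polynomial of degree less than $dN$, with $\psi_N(0)=1$ and $|\psi_N(x)|\le\min(1,M/(N|x|))^d$ on $I$. Therefore $\nu_0(\psi_N^2)\to0$, and $\lambda_j\to0$. By (10),

$$w\le\bar P(\psi_N^2)\le w_0+\nu_0(\psi_N^2)+n^{-9/20}\|\psi_N^2\|. \tag{30}$$

Letting $n\to\infty$ and then $N\to\infty$ excludes $w>w_0+\epsilon$.

For the other side, we may assume $w_0>0$. By (4), the density of $w$ on $\mathcal B_n$ is proportional to $w^{\theta a-1}e^{-w}\mathcal L(w)$, up to a factor tending uniformly to one. Let $\eta\le\min(\epsilon,w_0/4)$. On the event where (27) holds on $[0,w_0-\eta]$,

$$\mathbb P_n(w\le w_0-\epsilon,\ \mathcal B_n)\le CK\,\frac{\int_0^{w_0-\epsilon}w^{\theta a-1}(w_0-w)^{-2}\,dw}{\int_{w_0-2\eta}^{w_0-\eta}(w_0-w)^{-2}\,dw}\le CK\,\frac\eta\epsilon. \tag{31}$$

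By Propositions 4 and 5, this event has arbitrarily high probability for large $n$, with $K$ independent of $\eta$. Letting $\eta\to0$ proves consistency.

For the rate, take $2d>\gamma$. Then $\nu_0(\psi_N^2)\le CN^{-\gamma}$, and hence $\lambda_j\le Cj^{-\gamma}$. Since $\psi_N^2$ is bounded by one on $I$, its coefficients are at most $C^N$, so $\|\psi_N^2\|\le(CN)^{dN}$. Taking $N$ to be a small multiple of $\log n/\log\log n$ in (30) gives the upper deviation bound.

Next, $G_0$ has density at least $c$ on a set $S$ of positive Lebesgue measure. The average of $\log|x-z|$ over $x\in S$ is bounded below uniformly in $z$. Jensen's inequality then gives $\kappa_{j-1}(G_0)\ge c^j$. By Proposition 2(ii), $R_j\ge\sqrt n\,(c/j)^j$, so $j_n\ge c\log n/\log\log n$. Proposition 4 now allows $\eta=C(\log\log n/\log n)^\gamma$ in (31). $\square$

**Remark 1.** *For $\gamma=1$, no estimator is faster uniformly over the distributions in the second part of the theorem. Take $G_0=\frac12\delta_0+\frac12\mathrm{Unif}[-M_0,M_0]$. Replace half of the uniform part by its Gauss–Legendre rule with an odd number $N\sim2\log n/\log\log n$ of nodes. The growth condition still holds, with a constant independent of $N$, and the mass at zero increases by an amount of order $1/N$. The first $2N-1$ moments are unchanged. By the expansion (A1) below, the chi-square distance between the two mixtures is $o(1/n)$.*

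### 5.2. False Discoveries

Let $\ell_{i,n}=\mathbb P\{\xi_i=0\mid Y_1,\dots,Y_n\}$. The Bayesian rule at level $\alpha$ [21] rejects the hypotheses with the smallest $\ell_{i,n}$, taking as many as possible subject to their average being at most $\alpha$.

Let $\ell=w_0\varphi/f_0$ be the true local false discovery rate. The oracle rule rejects when $\ell(Y_i)\le\ell_\alpha$, where $\mathbb E_0[\ell(Y_1)\mid\ell(Y_1)\le\ell_\alpha]=\alpha$. It is optimal among rules with marginal false discovery rate at most $\alpha$; see [22].

**Corollary 1.** *Under the assumptions of the first part of Theorem 1, $n^{-1}\sum_i|\ell_{i,n}-\ell(Y_i)|\to0$ in probability. If $\inf\ell<\alpha<w_0$, the Bayesian and oracle rules differ on $o_{\mathbb P_0}(n)$ hypotheses. In that case, the proportion of false discoveries of the Bayesian rule tends to $\alpha$, in probability and in mean.*

**Proof.** One has $\ell_{i,n}=\ell_n(Y_i)$, where $\ell_n(y)$ is the posterior mean of $P(\{0\})\varphi(y)/f_P(y)\in[0,1]$. The densities $f_P$ are uniformly Lipschitz and bounded below on compact sets. By (4) and Theorem 1, $\ell_n\to\ell$ locally uniformly in probability. This gives the first claim.

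If $\inf\ell<\alpha<w_0$, then $G_0\ne\delta_0$ and $1/\ell$ is strictly convex. So $\ell(Y_1)$ has a continuous law, with quantile function $\Psi$, say. The map $x\mapsto x^{-1}\int_0^x\Psi$ increases strictly from $\inf\ell$ to $w_0$. It equals $\alpha$ at a unique $x_\alpha\in(0,1)$, and $\ell_\alpha=\Psi(x_\alpha)$.

By the first claim, the empirical quantile function of the $\ell_{i,n}$ converges to $\Psi$ in $L^1$. Hence the rejected fraction tends to $x_\alpha$. By the first claim and continuity of the law of $\ell(Y_1)$, the two rejection sets differ in $o_{\mathbb P_0}(n)$ indices. The law of large numbers for the oracle rule and bounded convergence complete the proof. $\square$

## 6. Conclusions and Discussion

An atom in the base measure of a Dirichlet process is enough for the posterior to learn the proportion of exact zeros, even when the non-null effects accumulate at the origin. No tuning of $a$ or $\theta$ is required, and the slab need not vanish near zero. The reason is the factor $D_j^{-2}$ in the prior density of the moments. A slab that has to imitate a missing mass $w_0-w$ has a Hankel determinant of order $w_0-w$.

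The results are pointwise in $G_0$, and consistency cannot be uniform over all mixing distributions. We have assumed a compactly supported slab, a known noise variance and fixed hyperparameters. The proof also uses the Dirichlet weights, through (12). We do not know which other latent partitions in the framework of [5], in particular the Pitman–Yor ones, have the same property.

## Appendix A

**Lemma A1.** *The two statements in (4) hold.*

**Proof.** By Theorem 2.1 in [23], a posterior contracts at Hellinger rate $\epsilon_n$, where $n\epsilon_n^2\to\infty$, under two conditions. The metric entropy at radius $\epsilon_n$ must be $O(n\epsilon_n^2)$. The prior must give mass at least $e^{-Cn\epsilon_n^2}$ to the densities $f$ for which the first two moments of $\log(f_0/f)$ are at most $\epsilon_n^2$.

For Gaussian mixtures on $I$ with prior $\mathcal{D}ir(bH^c)$, both conditions are verified in [6] with $\epsilon_n=(\log n)^C/\sqrt n$. The spike costs only a factor $n^{-C}$ in prior mass, because its weight is an independent beta variable that can be restricted to $[0,n^{-2}]$.

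Since $f_P/f_0\le e^{2M|y|+M^2}$, splitting at $|y|=C\sqrt{\log n}$ turns the Hellinger bound into $\|f_P/f_0-1\|\le n^{-1/2+o(1)}$. Together with the law of $\bar P(I)$, this proves the first statement.

Let $He_l$ be the Hermite polynomials and $F_l=\varphi He_l/(\sqrt{l!}\,f_0)$. For a signed measure $\mu$ on $I$,

$$\frac{f_\mu}{f_0}=\sum_{l\ge0}\frac{\mu(x^l)}{\sqrt{l!}}\,F_l,\qquad\mu(x^l)=\int He_l\,f_\mu. \tag{A1}$$

One has $|He_l(y)|\le\mathbb E|y+\mathrm iZ|^l$ with $Z$ standard normal. So the $L^4(f_0)$ norms of $F_l$ and of $He_l/\sqrt{l!}$ are at most $C^{l+1}$. On $\mathcal B_n$, the coefficient of $F_l$ in $u$ is therefore bounded by

$$d_l=\min\big(n^{1/20}C^{l+1},\ 3\sqrt n\,M^l/\sqrt{l!}\big).$$

Splitting at $l=4\log n/\log\log n$ shows that $\sum_ld_lA^l\le n^{1/20+o(1)}$ for every fixed $A$. Expanding $u^2$ term by term, and using the envelope $\sum_ld_l|F_l|$, we find

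$$\mathbb E_0\sup_{\mathcal B_n}\Big|\frac1n\sum_iu(Y_i)^2-\|u\|^2\Big|\le n^{-2/5+o(1)},\qquad\mathbb E_0\sup_{\mathcal B_n}\sum_i\Big|\frac{u(Y_i)}{\sqrt n}\Big|^3\le n^{-7/20+o(1)}.$$

The second statement follows from Taylor's formula in $\log L_n=\sum_i\log(1+u(Y_i)/\sqrt n)-\sqrt n\int uf_0$. $\square$

**Lemma A2.** *Let $\omega$ and $p$ be monic, of degrees $m\ge1$ and $m-l$ with $0\le l\le m$, and with all their roots in $I$. Suppose that $|p/\omega|\le4(2/|z|)^l$ for $|z|\ge2M$. Then, for every entire $F$,*

$$\|pF\|\le C\,(C/\sqrt m)^l\,\|\omega F\|.$$

**Proof.** Let $r_1=\sqrt m+2M$. On the annulus $2r_1\le|z|\le2r_1+1$, one has $|\omega|\ge m^{m/2}$ and $\Omega\ge e^{-Cm}$. By subharmonicity, there is $C_2\ge1$ such that

$$|F(z)|\le(C_2/\sqrt m)^m\|\omega F\|,\qquad|z|\le r_1 .$$

Put $r=\max(2M,\sqrt m/(2C_2))\le r_1$. For $|z|\le r$,

$$|pF|\le(2r)^{m-l}(C_2/\sqrt m)^m\|\omega F\|\le C(2r)^{-l}\|\omega F\|.$$

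For $|z|>r$, the hypothesis gives $|pF|\le4(2/r)^l|\omega F|$. Integrating the squares against the probability density $\Omega$ completes the proof. $\square$
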